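# A SCHWARZ ALGORITHM OF OPTIMAL ORDER FOR M-FUNCTION COMPLEMENTARITY PROBLEMS WITH AN IRREDUCIBLE MAJORANT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Zeng gave a multiplicative Schwarz algorithm for complementarity problems with an M-function whose increments are bounded above by an M-matrix $A$. They proved geometric convergence when the increments are also bounded below by an M-matrix. We ask what any algorithm can achieve without the second assumption. For each fixed irreducible $A$ of order at least two, and a solution in a known box, the worst-case number of function evaluations needed to reach residual $\varepsilon$ has exact order $\log^2(1/\varepsilon)$. This order is attained by Schwarz sweeps with one pinned unknown combined with bisection, and randomization does not improve it. If a lower bound $\dot A\le A$ is also given and $A-\dot A$ has a positive $2\times2$ principal submatrix, then a uniform geometric rate is attainable if and only if the least real eigenvalue of $\dot A$ is nonnegative.

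2020 *Mathematics subject classification*: primary 90C33; secondary 65N55, 68Q25.

*Keywords and phrases*: Schwarz algorithm, M-function, nonlinear complementarity problem, evaluation complexity, Tarski fixed point.

## 1. Introduction

We first fix the terminology (see [2, 12]). Inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum norm.

DEFINITION 1.1. A square matrix is a *Z-matrix* if its off-diagonal entries are nonpositive, and an *M-matrix* if it also has a nonnegative inverse. The *blocks* of a Z-matrix $B$ are the index sets of the strongly connected components of its graph, and $\lambda(B)$ is its least real eigenvalue.

The function $\lambda$ is continuous, and $B$ is an M-matrix exactly when $\lambda(B)>0$. If $B$ is irreducible, that is, has one block, then $\lambda(B)$ is simple and has positive left and right eigenvectors. An irreducible M-matrix has a positive inverse.

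DEFINITION 1.2. Let $K=\{x\in R^n\mid x\ge\phi\}$. A map $F:K\to R^n$ is an *M-function* if $F(y)\le F(z)$ implies $y\le z$, and $F_i$ is nonincreasing in $x_j$ whenever $i\ne j$.

For a continuous M-function, consider the problem

$$x\ge\phi,\qquad F(x)\ge0,\qquad (x-\phi)^TF(x)=0. \tag{1.1}$$

Jiang and Zeng [10], following work on linear problems [1, 13], assume that an M-matrix $A$, the *majorant*, satisfies

$$F(y)-F(z)\le A(y-z)\qquad(y\ge z\ge\phi). \tag{1.2}$$

Their multiplicative Schwarz algorithm solves linear subproblems built from $A$. It converges monotonically from suitable initial values. To obtain a geometric rate they further assume

$$\dot A(y-z)\le F(y)-F(z)\qquad(y\ge z\ge\phi) \tag{1.3}$$

with an M-matrix $\dot A$.

The second assumption is restrictive. Let $A_0$ be the five-point Laplacian, and let $\psi$ act componentwise with slopes filling $[1,2]$. The M-function $A_0\psi(x)-b$ satisfies (1.2) with $A=A_0+\operatorname{diag}A_0$. The largest admissible $\dot A$ is $2A_0-\operatorname{diag}A_0$, which is not an M-matrix on fine meshes.

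Does this assumption reflect a weakness of one algorithm, or does every algorithm need it? To make the question precise, let $\mathcal F(A)$ be the class of continuous M-functions that satisfy (1.2) and for which (1.1) has a solution $x^*\le\phi+\mathbf 1$. Other bounds on $x^*$ reduce to this one by scaling. For any matrix $\dot A\le A$, let $\mathcal F(\dot A,A)$ be the subclass satisfying (1.3).

An algorithm knows the class, evaluates $F$ exactly at adaptively chosen points of $K$, and must return $x\in K$ with

$$r(x):=\|\min(x-\phi,F(x))\|\le\varepsilon .$$

Let $Q_\varepsilon(\mathcal F)$ be the least worst-case number of evaluations for deterministic algorithms. Let $Q^{\rm ran}_\varepsilon(\mathcal F)$ be the same quantity for randomized algorithms with success probability at least $2/3$. In asymptotic statements $\varepsilon\to0$ and the matrices are fixed. We prove the following.

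1. If $A$ is irreducible and $n\ge2$, both quantities have exact order $\log^2(1/\varepsilon)$ on $\mathcal F(A)$ (Theorem 5.1). Thus the best residual guaranteed after $q$ evaluations is $\exp(-\Theta(\sqrt q))$.
2. If, moreover, $A-\dot A$ has a positive $2\times2$ principal submatrix, the complexity of $\mathcal F(\dot A,A)$ is $O(\log(1/\varepsilon))$ when $\lambda(\dot A)\ge0$, and of exact order $\log^2(1/\varepsilon)$ when $\lambda(\dot A)<0$ (Theorem 5.2).
3. If $A$ has $p$ blocks and (1.3) holds for some matrix $\dot A$, the problem reduces to a $p$-dimensional Tarski problem at the cost of a factor $O(\log(1/\varepsilon))$ (Theorem 3.3).

The closest earlier results concern isotone maps. Let $T_p(M)$ be the number of evaluations needed to find, deterministically, a fixed point of an isotone self-map of $\{0,\dots,M\}^p$. Rounding gives $Q_\varepsilon(\mathcal F(A))=O(T_n(O(1/\varepsilon)))$, and we know of no better previous bound for this class. One has $T_n(M)=O(\log^2M)$ for $n\le4$ [6]. However, $T_6(M)=\Omega(\log^3M)$ [14], and in general the exponent of $\log M$ has order $\log n$ [4]. Result 1 shows that, for M-functions with an irreducible majorant, the exponent is two in every dimension $n\geq 2$.

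Our lower bound takes from Etessami, Papadimitriou, Rubinstein and Yannakakis [8] the idea of hiding a binary search on a hidden path. Their displacement field is locally constant off the path. An irreducible majorant excludes this: $F$ must vary at a definite rate, so its exact values carry information about the distance to the path. We control that information by a multiscale construction, whose instances are arbitrarily small Lipschitz perturbations of a linear map.

The case $\lambda(\dot A)\ge0$ of result 2 is a consequence of a theorem of Chen, Li and Yannakakis [5]. Pinning one unknown is related to Bertsekas's use of a recurrent state in average-cost dynamic programming [3].

We shall repeatedly use the following comparison principle.

LEMMA 1.3 [10, Lemma 1.4]. *Let $F$ be an M-function. If for each $i$ either $y_i\le z_i$ or $F_i(y)\le F_i(z)$, then $y\le z$.*

The lemma applies in particular to $x\mapsto Ax$. Call $x\in K$ a *lower solution on* $E\subset N=\{1,\dots,n\}$ if each $i\in E$ satisfies $x_i=\phi_i$ or $F_i(x)\le0$. For $E=N$ we say simply *lower solution*. By Lemma 1.3, every lower solution satisfies

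$$x\le x^*,\qquad r(x)=\max_i(-F_i(x))_+ . \tag{1.4}$$

Section 2 describes the algorithm. Sections 3 and 4 contain the upper and lower bounds, and Section 5 combines them.

## 2. Pinned Schwarz algorithm

Let $F\in\mathcal F(A)$, and put $a=\max_i a_{ii}$. By (1.2), the map $G(x)=Ax-F(x)$ is isotone. Since $aI-A\ge0$, so is $x\mapsto x-F(x)/a$.

For $I\subset N$, the substep $x^+=S_I(x)$ of [10] keeps $x_i^+=x_i$ for $i\notin I$ and solves

$$x_i^+\ge\phi_i,\qquad (Ax^+-G(x))_i\ge0,\qquad (x_i^+-\phi_i)(Ax^+-G(x))_i=0\qquad(i\in I). \tag{2.1}$$

This linear complementarity problem has a unique solution, since $A_{II}$ is an M-matrix. Each substep costs one evaluation of $F$.

Choose a set $P$ containing exactly one index from each of the $p$ blocks of $A$. These unknowns are *pinned*. Let $E=N\setminus P$, and let $I_1,\dots,I_m$ be possibly overlapping sets with union $E$. For $\xi\ge\phi_P$, define

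$$x^0(\xi)=(\xi,\phi_E),\qquad x^{k+1}(\xi)=S_{I_m}\cdots S_{I_1}x^k(\xi). \tag{2.2}$$

ALGORITHM PSA (Pinned Schwarz algorithm). Fix a number $k$ of sweeps, and put $M=\lfloor a/\varepsilon\rfloor+1$.

(Grid): give each $\xi_i$, $i\in P$, the admissible values $\phi_i+j\varepsilon/a$, $j=0,\dots,M$.

(Reduced map): let $\Phi_i(\xi)$ be the largest admissible value not exceeding $\xi_i-F_i(x^k(\xi))/a$, or $\phi_i$ if there is none.

(Search): find a fixed point $\xi$ of $\Phi$ with $T_p(M)$ evaluations of $\Phi$, and return $x^k(\xi)$. For $p=1$, use bisection.

The first lemma collects facts from [10] in the form needed here.

LEMMA 2.1. *Let $I\subset E$. Then $S_I$ is isotone. If $x$ is a lower solution on $E$, then $S_I(x)\ge x$ and $S_I(x)$ is a lower solution on $E$.*

PROOF. Let $x\le y$. If $i\notin I$ or $x_i^+=\phi_i$, then $x_i^+\le y_i^+$. Otherwise,
$$(Ax^+)_i=G_i(x)\le G_i(y)\le(Ay^+)_i.$$
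Lemma 1.3 for $A$ gives $x^+\le y^+$.

Now let $x$ be a lower solution on $E$. If $i\notin I$ or $x_i=\phi_i$, then $x_i\le x_i^+$. Otherwise, $(Ax)_i\le G_i(x)\le(Ax^+)_i$. Hence $x\le x^+$, and (1.2) gives
$$F(x^+)\le F(x)+A(x^+-x).$$
Take $i\in E$ with $x_i^+>\phi_i$. The $i$th component of the right side is zero if $i\in I$, and is at most $F_i(x)\le0$ if $i\notin I$. □

LEMMA 2.2. *The map $\Phi$ is isotone. If $\Phi(\xi)=\xi$, then $x=x^k(\xi)$ is a lower solution and $F_i(x)>-\varepsilon$ for all $i\in P$.*

PROOF. The maps $\xi\mapsto x^k(\xi)$, $x\mapsto x-F(x)/a$ and the rounding are isotone, so $\Phi$ is isotone.

By Lemma 2.1, $x$ is a lower solution on $E$. If $i\in P$ and $\xi_i>\phi_i$, then $\Phi_i(\xi)=\xi_i$ forces $F_i(x)\le0$. Thus $x$ is a lower solution, and $x\le\phi+\mathbf 1$ by (1.4). Since $M\varepsilon/a>1$, the value $\xi_i+\varepsilon/a$ is admissible. It must therefore exceed $\xi_i-F_i(x)/a$. □

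## 3. Upper bounds

In the next two lemmas $F$ is a continuous M-function satisfying (1.2). If $p>1$, we also assume (1.3) for some matrix $\dot A$. The main point is that pinning removes all degeneracy, uniformly in $F$.

LEMMA 3.1. *There is a constant $\kappa$, depending only on $A$ (and on $\dot A$ if $p>1$), with the following property. For every $z\in K$ and $s>0$, some $w$ satisfies*

$$z\le w\le z+\kappa s\mathbf 1,\qquad F_i(w)\ge F_i(z)+s\quad(i\in E).$$

*If $p=1$, one may take $\kappa=n^2\beta^3/\alpha^2$, where $\alpha$ and $\beta$ are the least and greatest entries of $A^{-1}$.*

PROOF. In general, let $\alpha,\beta$ be the least and greatest entries among the positive matrices $A_{CC}^{-1}$, where $C$ runs over the blocks. Put $\vartheta=\beta/\alpha$, $\kappa_0=n^2\vartheta^2\beta$ and $H(u)=F(z+u)-F(z)$.

We first find a direction in which all components of $F$ increase; a similar topological step occurs in [7]. By the Hartman–Stampacchia theorem [9], the simplex $\{u\ge0\mid\mathbf 1^Tu=\kappa_0s\}$ contains a point $u$ such that $H(u)^T(u'-u)\ge0$ for all $u'$ in the simplex. Consequently,
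$$H_i(u)=\min_jH_j(u)\qquad\text{whenever }u_i>0.$$
If this minimum were nonpositive, Lemma 1.3 would give $z+u\le z$. Hence $H(u)>0$.

Let $C$ be a block containing an index $j$ with $u_j\ge\kappa_0s/n$. We have $A_{CC}u_C\ge(Au)_C\ge H_C(u)\ge0$. Thus $u_C=A_{CC}^{-1}f$ with $f\ge0$, and any two components of $u_C$ have ratio at most $\vartheta$. It follows that

$$u_i\ge\frac{\kappa_0s}{n\vartheta}=n\vartheta\beta s\qquad(i\in C).$$

Let $i_0$ be the pinned index in $C$. Define $y$ by
$$y_C=A_{CC}^{-1}(n\vartheta e_{i_0}-\mathbf 1),\qquad y_{N\setminus C}=0.$$
Then $0\le y_i\le n\vartheta\beta$. Moreover, $(Ay)_i=-1$ on $C\cap E$, and $(Ay)_i\le0$ off $C$. The point $w'=z+u-sy$ satisfies $z\le w'\le z+\kappa_0s\mathbf 1$. By (1.2), $F(w')\ge F(z+u)-sAy$, so

$$F_i(w')\ge F_i(z)+s\quad(i\in C\cap E),\qquad F_i(w')\ge F_i(z)\quad(i\notin C). \tag{3.1}$$

This proves the lemma for $p=1$.

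For $p>1$, use induction. Freezing the variables in a block and deleting the corresponding components of $F$ leaves an M-function, by Lemma 1.3. It satisfies (1.2) and (1.3) with principal submatrices, and its majorant has $p-1$ blocks. Let $\kappa'$ be a constant valid for all $p$ such deletions.

Construct $w'$ with $(1+\|\dot A\|\kappa')s$ in place of $s$. Freeze the variables in $C$ at $w'_C$, and apply the inductive hypothesis at $w'$ with parameter $s$. This gives $w$ with $w'\le w\le w'+\kappa's\mathbf 1$ and $F_i(w)\ge F_i(w')+s$ on $E\setminus C$. By (1.3), the components of $F$ in $C$ decrease by at most $\|\dot A\|\kappa's$. In view of (3.1), we may take $\kappa=\kappa_0(1+\|\dot A\|\kappa')+\kappa'$. □

We next turn this estimate into a rate, in the spirit of error-bound arguments such as [11].

LEMMA 3.2. *Suppose also that $F\in\mathcal F(A)$ and $\phi_P\le\xi\le x_P^*$. Then the iterates (2.2) satisfy*

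$$\rho_k:=\max_{i\in E}(-F_i(x^k))_+\le an\,e^{-k/(an\kappa)}.$$

PROOF. The iterates increase and are lower solutions on $E$. By Lemma 1.3 they are bounded by $x^*$. Let $X$ be their limit, and put $\delta_k=\mathbf 1^T(X-x^k)$, so that $\delta_0\le n$.

Apply Lemma 3.1 with $z=x^k$ and $s>\rho_k$. Then $F_E(w)\ge0$ and $w_P\ge\xi$, so Lemma 1.3 bounds every iterate by $w$. Letting $s\downarrow\rho_k$ gives

$$\delta_k\le n\kappa\rho_k. \tag{3.2}$$

Fix $i\in E$. In the sweep from $x^k$ to $x^{k+1}$, take a substep $x\mapsto x^+$ whose index set contains $i$. Since $x^k\le x\le x^+\le x^{k+1}$, (2.1) and (1.2) yield

$$0\le F_i(x)+(A(x^+-x))_i\le F_i(x^k)+(A(x^+-x^k))_i\le F_i(x^k)+a(x_i^{k+1}-x_i^k).$$

Therefore $\rho_k\le a(\delta_k-\delta_{k+1})$. Together with (3.2), this gives $\delta_{k+1}\le e^{-1/(an\kappa)}\delta_k$. Finally, $\rho_k\le a\delta_k$. □

THEOREM 3.3. *Let $F\in\mathcal F(A)$ if $A$ is irreducible, and $F\in\mathcal F(\dot A,A)$ for some matrix $\dot A$ otherwise. Let $0<\varepsilon<a$ and $k=\lceil an\kappa\log(an/\varepsilon)\rceil$. Then algorithm PSA returns a lower solution with $r(x)\le\varepsilon$, using at most*

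$$(mk+1)(T_p(M)+1)$$

*evaluations of $F$. For irreducible $A$, this is $O(\log^2(1/\varepsilon))$.*

PROOF. By Lemma 2.2, the search succeeds and the output is a lower solution. In particular, $\xi\le x_P^*$. Lemma 2.2 bounds $-F_i(x)$ by $\varepsilon$ on $P$, and Lemma 3.2 does so on $E$. Now apply (1.4). Each value of $\Phi$ costs $mk+1$ evaluations, and $T_1(M)=O(\log M)$. □

For irreducible $A$, the implied constant is polynomial in $m$, $n$, $a\beta$ and $\beta/\alpha$.

REMARK 3.4. Pinning is essential. Choose $\theta>0$ such that $B=A-\theta\mathbf 1\mathbf 1^T$ has $\lambda(B)=0$. Let $v\le\mathbf 1$ and $v'$ be positive right and left null vectors of $B$. For $0<\eta\le\theta$, the function $F(x)=(B+\eta I)(x-\phi-v)$ belongs to $\mathcal F(A)$.

Any substep from $\phi+tv$, $0\le t\le1$, adds at most $c_1\eta v$, with $c_1$ independent of $\eta$. By isotonicity, the first $\lfloor1/(2c_1\eta)\rfloor$ substeps from $\phi$ stay below $\phi+v/2$. There $v'^TF(x)\le-\eta v'^Tv/2$. Taking $\eta$ to be a large multiple of $\varepsilon$ shows that the unpinned algorithm, started at $\phi$, needs $\Omega(1/\varepsilon)$ substeps.

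For the remaining upper bound we use [5, Corollary 1]: an $\delta$-approximate fixed point of a max-norm nonexpansive self-map of $[0,1]^n$ can be found with $O(n^2\log(1/\delta))$ evaluations.

PROPOSITION 3.5. *If $A$ is irreducible, $\dot A\le A$ and $\lambda(\dot A)\ge0$, then $Q_\varepsilon(\mathcal F(\dot A,A))=O(\log(1/\varepsilon))$.*

PROOF. The Z-matrix $\dot A$ is irreducible, so some $v\ge2\cdot\mathbf 1$ satisfies $\dot Av\ge0$. The map
$$T(x)=x-(F(x)+\tfrac\varepsilon2\mathbf 1)/a$$
is isotone, and $T(x+tv)\le T(x)+tv$ for $t\ge0$ by (1.3). It is therefore nonexpansive in the max-norm with weight $v$. So is $\Pi T$, where $\Pi$ projects onto the box $[\phi,\phi+v]$.

Put $c_2=\max(\|A\|,\|\dot A\|)$ and $\delta=\varepsilon/(2a+2c_2)$, and take $\varepsilon$ so small that $\delta<1/2$. After rescaling the box, the cited result gives $x$ with $\|\Pi T(x)-x\|\le\delta$ in $O(\log(1/\varepsilon))$ evaluations. Obtain $x'$ by lowering to $\phi_i$ every component $x_i\le\phi_i+\delta$. Then $\|F(x')-F(x)\|\le c_2\delta$.

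If $x_i'>\phi_i$, then $T_i(x)\ge x_i-\delta$, which gives $F_i(x')\le0$. Thus $x'$ is a lower solution and $x'\le\phi+\mathbf 1$. The upper faces of the box are consequently inactive, so $T(x)\le x+\delta\mathbf 1$. This gives $F(x')\ge-\varepsilon\mathbf 1$, and (1.4) applies. □

## 4. Lower bound

Throughout this section $n\ge2$, and $B$ is an irreducible Z-matrix with $\lambda(B)=0$ and $b_{12},b_{21}<0$. Let $U$ have ones in its leading $2\times2$ submatrix and zeros elsewhere. Fix $0<\tau<\min(|b_{12}|,|b_{21}|)$. Then $B+\tau U$ is an irreducible M-matrix. We construct hard instances in

$$\mathcal F_\tau=\mathcal F(B-\tau U,\,B+\tau U).$$

Let $v\le\mathbf 1$ and $v'$ be positive right and left null vectors of $B$. Replacing $F$ by $\operatorname{diag}(v')F(\phi+\operatorname{diag}(v)x)$ changes residuals by bounded factors. After decreasing $\tau$, we may therefore assume

$$\phi=0,\qquad B\mathbf 1=0,\qquad\mathbf 1^TB=0.$$

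Since $B$ has rank $n-1$, there are vectors $c,w$ with $c^TB=(e_1-e_2)^T$ and $Bw=e_1-e_2$. Moreover,

$$w_1-w_2=w^TBw=\tfrac12\sum_{i\ne j}|b_{ij}|(w_i-w_j)^2>0.$$

Thus $u=(w-w_1\mathbf 1)/(w_1-w_2)$ has $u_1=0$ and $u_2=-1$, and $Bu$ is a multiple of $e_1-e_2$.

Fix a constant $\Lambda\ge\max(2,6\|c\|)$, to be chosen large in Lemma 4.2, and let $\varepsilon$ be sufficiently small. Put

$$M=\lceil\varepsilon^{-1/2}\rceil,\qquad \ell=\frac1{4M},\qquad\gamma=(n+2)\varepsilon,\qquad W_k=4^{-k}\ell,\qquad h_k=W_k/\Lambda .$$

Let $L$ be the largest integer with $h_L\ge4\gamma$. Then $L$ has order $\log(1/\varepsilon)$.

An instance is specified by signs $\sigma_{j,k}=\pm1$ for $j\ge0$, $1\le k\le L$, and an integer $J\in\{M+1,\dots,2M\}$. Write $s=x_1$ and $t=x_1-x_2$. Let $\sigma_k(s)$ be the piecewise linear function with $\sigma_k(j\ell)=\sigma_{j,k}$. Let $\chi(y)=\min(1,(2-|y|)_+)$, and define

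$$g_k(s)=\sum_{i=1}^kh_i\sigma_i(s),\qquad\chi_k(s,t)=\chi\Big(\frac{t-g_{k-1}(s)}{W_k}\Big),\qquad\Psi=\sum_{k=1}^L\chi_kh_k\sigma_k,\qquad D=t-\Psi,$$

with $g_0=0$. The hidden path is $t=g_L(s)$, and its $k$th digit affects $\Psi$ only within distance $O(W_k)$ of it. The *depth* of $x$ is the number of indices $k$ with $\chi_k(s,t)>0$.

LEMMA 4.1. *If $\chi_{k+1}>0$ at a point, then $\chi_k=1$ near that point. The function $\Psi$ is $1/\Lambda$-Lipschitz in each of $s$ and $t$, and $D=0$ on the path. Every point with $|D|<2\Lambda\gamma$ has depth $L$.*

PROOF. If $\chi_{k+1}>0$, then $|t-g_{k-1}|<W_k/2+h_k\le W_k$. This proves the first assertion. Hence, at almost every point, at most one cutoff has nonzero gradient. Since $\sum_kh_k|\sigma_k'|\le2/(3\Lambda)$, we obtain

$$|\partial_t\Psi|\le\frac1\Lambda,\qquad|\partial_s\Psi|\le\frac2{3\Lambda}\Big(1+\frac1\Lambda\Big)\le\frac1\Lambda .$$

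On the path, $|t-g_{k-1}|\le4h_k/3\le W_k$ for all $k$. All cutoffs equal one there, so $\Psi=g_L$ and $D=0$. It follows that $|D|\ge|t-g_L|/2$ everywhere. If $|D|<2\Lambda\gamma$, then $|t-g_{L-1}|<4\Lambda\gamma+h_L\le2W_L$. □

Let $\omega_J(s)$ be $s/\ell-J$ truncated to $[-1,1]$. Define

$$H(x)=B(x-\Psi u),\qquad d(D,s)=\gamma\,\omega_J(s)\,\chi\Big(\frac D{\Lambda\gamma}\Big)+\frac{\varepsilon s}{1+s},\qquad F(x)=H(x)+d(D,s)e_1. \tag{4.1}$$

The function $d$ is strictly increasing in $s$ and $1/\Lambda$-Lipschitz in $D$, and $|d|\le2\gamma$. By construction,

$$\mathbf 1^TH=0,\qquad c^TH=D. \tag{4.2}$$

LEMMA 4.2. *If $\Lambda$ is large and $\varepsilon$ is small, every function (4.1) belongs to $\mathcal F_\tau$.*

PROOF. The map $F(x)-Bx$ depends only on $x_1,x_2$, and only its first two components are nonzero. By Lemma 4.1, its Lipschitz constant is $O(1/\Lambda)+O(\gamma/\ell)$, where $\gamma/\ell=O(\sqrt\varepsilon)$. Thus (1.2) and (1.3) hold with $B\pm\tau U$. In particular, $F_i$ is nonincreasing in $x_j$ for $j\ne i$.

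Suppose that $F(z)\le F(y)$ but $z\not\le y$. Replacing $z$ by $\max(y,z)$ preserves $F(z)\le F(y)$, by the off-diagonal monotonicity. So we may assume $z\ge y$ and $z\ne y$. Write $\Delta$ for increments from $y$ to $z$. By (4.2),
$$\Delta d=\mathbf 1^T\Delta F=-\|\Delta F\|_1\le0.$$
Hence $\|\Delta H\|_1\le2|\Delta d|$ and $|\Delta D|\le2\|c\|\,|\Delta d|$. Put $\zeta=d(D(y),z_1)-d(D(y),y_1)\ge0$. Then

$$-|\Delta d|=\Delta d\ge\zeta-|\Delta D|/\Lambda\ge\zeta-|\Delta d|/3 .$$

This forces $\zeta=0$ and $\Delta d=0$, so $z_1=y_1$ and $\Delta F=0$. Now (1.2) gives $(B+\tau U)(z-y)\ge0$. This is impossible for an irreducible Z-matrix, because $z-y$ is nonnegative, nonzero and has a zero component. Thus $F$ is an M-function.

At $x(s)=s\mathbf 1+g_L(s)u$ we have $H=0$ and $D=0$, so $F=d(0,s)e_1$. The function $d(0,s)$ changes sign on $[(J-1)\ell,J\ell]\subset[1/4,1/2]$. Since $|g_L|\le\ell$, the resulting zero of $F$ lies in $[0,1]^n$. □

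LEMMA 4.3. *For small $\varepsilon$, if $r(x)\le\varepsilon$, then $x$ has depth $L$ and $|x_1-J\ell|<\ell$.*

PROOF. We have $F(x)\ge-\varepsilon\mathbf 1$ and $\mathbf 1^TF(x)=d$. Thus $\|F(x)\|_1\le4\gamma$ and $\|H(x)\|_1\le6\gamma$. By (4.2), $|D|\le\Lambda\gamma$. So $x$ has depth $L$, and $d=\gamma\omega_J(s)+\varepsilon s/(1+s)$.

If $s\le(J-1)\ell$, then $d<-n\varepsilon$, a contradiction.

If $s\ge(J+1)\ell$, then $d>n\varepsilon$. Some $F_i(x)$ then exceeds $\varepsilon$, and so $x_i\le\varepsilon$. On the other hand, $y=x-\Psi u-s\mathbf 1$ satisfies $y_1=0$ and $By=H(x)$, whence $\|y\|=O(\varepsilon)$. Since $|\Psi|\le\ell$, this gives $x_i\ge1/4-O(\sqrt\varepsilon)$, again a contradiction. □

Now choose the signs and $J$ independently and uniformly. Fix a deterministic algorithm making $q$ queries, the last of which is its output.

A query is *adjacent* to the integers $\lfloor s/\ell\rfloor$ and $\lfloor s/\ell\rfloor+1$. Its *node* is the one nearer to $s/\ell$, with ties broken downward. Expose the signs at both adjacent integers level by level, exposing level $k$ only if $\chi_k>0$. This test uses only lower levels, so unexposed signs remain independent and uniform. By Lemma 4.1, the exposed signs determine the answer if the depth is less than $L$. At depth $L$, they determine it together with $\omega_J(s)$.

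Just before a query with node $j$, let $k_j$ be the number of exposed signs at $j$. The *gain* of the query is $(\text{depth}-k_j)_+$. Fix a positive integer $c_0$ with $4^{c_0}\ge9\Lambda$.

LEMMA 4.4. *Each query has expected gain at most $c_0+1$.*

PROOF. Condition on $J$ and on the exposed signs, which determines the query. Condition also on all signs at its other adjacent integer. Let $b>c_0$ and $k=k_j+b\le L$. A gain of at least $b$ implies

$$|t-g_L(s)|<2W_k+\tfrac43h_k\le3W_k. \tag{4.3}$$

The node $j$ has interpolation weight at least $1/2$. Two sign strings at $j$ that first differ at level $i$ therefore give values of $g_L(s)$ differing by at least
$$h_i-\sum_{i'>i}h_{i'}\ge\tfrac23h_i.$$
For $i\le k-c_0$, this is at least $6W_k$. Hence (4.3) prescribes all the signs at levels $k_j+1,\dots,k-c_0$, and has probability at most $2^{c_0-b}$. Summing the tail probabilities proves the lemma. □

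THEOREM 4.5. *For every $B$ and $\tau$ as above, $Q_\varepsilon^{\rm ran}(\mathcal F_\tau)=\Omega(\log^2(1/\varepsilon))$.*

PROOF. Call a query a *centre* if it has depth $L$ and its node differs by more than $2q$ from the nodes of all earlier centres.

The depth of a query with node $j$ is at most its gain plus $k_j$. If $k_j>0$, then $k_j$ is the depth of an earlier query whose node is within one of $j$. Iterating backwards from a centre, we obtain a chain of distinct queries with total gain at least $L$. All their nodes lie within $q$ of the centre's node, so chains of different centres are disjoint. By Lemma 4.4 and Markov's inequality, for every positive integer $\nu$,

$$\Pr(\text{more than }\nu\text{ centres})\le\frac{(c_0+1)q}{\nu L}. \tag{4.4}$$

Next fix all the signs and let $J$ vary. Call a centre *close* if its node is within $2q+1$ of $J$. By Lemma 4.3, a successful run contains a close centre.

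Before the first close centre, each query of depth $L$ has its node within $2q$ of a centre that has already occurred and is not close. That node is at distance at least two from $J$, on the same side as the centre. Thus $\omega_J(s)=\pm1$ is determined by the side of $J$ on which the centre lies.

Consequently, if the first $i-1$ centres are not close, their $i-1$ sides determine the run up to the choice of the $i$th centre. If the first close centre is among the first $\nu$, its node therefore belongs to a set of fewer than $2^\nu$ integers that does not depend on $J$. Hence

$$\Pr(\text{success with at most }\nu\text{ centres})\le\frac{2^\nu(4q+3)}M. \tag{4.5}$$

Take $\nu=\lfloor\frac12\log_2M\rfloor$. Both $\nu$ and $L$ have order $\log(1/\varepsilon)$. By (4.4) and (4.5),

$$\Pr(\text{success})=O\Big(\frac q{\log^2(1/\varepsilon)}+q\varepsilon^{1/4}\Big).$$

This is less than $2/3$ if $q$ is a sufficiently small multiple of $\log^2(1/\varepsilon)$. Averaging over the random choices of an algorithm extends the estimate to randomized algorithms. Querying the output costs only one extra evaluation. □

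## 5. Exact order of complexity

THEOREM 5.1. *Let $A$ be an M-matrix of order $n\ge2$. Then $Q_\varepsilon^{\rm ran}(\mathcal F(A))=\Omega(\log^2(1/\varepsilon))$. If $A$ is irreducible, both $Q_\varepsilon(\mathcal F(A))$ and $Q_\varepsilon^{\rm ran}(\mathcal F(A))$ have exact order $\log^2(1/\varepsilon)$, which algorithm PSA attains.*

PROOF. Take $B=A-\theta\mathbf 1\mathbf 1^T$ with $\theta>0$ and $\lambda(B)=0$. All its off-diagonal entries are negative, and $\mathcal F_\tau\subset\mathcal F(A)$ for $\tau<\theta$. Apply Theorems 4.5 and 3.3. □

THEOREM 5.2. *Let $A$ be an irreducible M-matrix, let $\dot A\le A$, and suppose that $A-\dot A$ has a positive $2\times2$ principal submatrix.*

(1) *If $\lambda(\dot A)\ge0$, then $Q_\varepsilon(\mathcal F(\dot A,A))=O(\log(1/\varepsilon))$.*

(2) *If $\lambda(\dot A)<0$, then both $Q_\varepsilon(\mathcal F(\dot A,A))$ and $Q_\varepsilon^{\rm ran}(\mathcal F(\dot A,A))$ have exact order $\log^2(1/\varepsilon)$.*

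PROOF. Part (1) is Proposition 3.5, and the upper bound in (2) follows from Theorem 3.3.

For the lower bound, number the indices so that the positive submatrix is the leading one. By continuity, $B=(1-\theta)A+\theta\dot A$ has $\lambda(B)=0$ for some $\theta\in(0,1)$. This Z-matrix is irreducible because $B\le A$. Its four leading entries lie strictly between those of $\dot A$ and $A$. In particular, $b_{12},b_{21}<0$, and $\mathcal F_\tau\subset\mathcal F(\dot A,A)$ for small $\tau$. Apply Theorem 4.5. □

In the setting of Theorem 5.2, the hypothesis of [10] that $\dot A$ be an M-matrix is therefore necessary for any algorithm to have a uniform geometric rate, apart from the boundary case $\lambda(\dot A)=0$.

REMARK 5.3. Some condition on $A-\dot A$ is needed in part (2). If the matrices differ in only one row, the other components of $F$ are affine and are known after one evaluation. When the index of that row is pinned, the sweeps need no further evaluations, and $O(\log(1/\varepsilon))$ evaluations suffice.

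REMARK 5.4. For reducible $A$ we do not determine the exact order. Theorem 3.3 and [4] show that, under (1.3), the exponent of $\log(1/\varepsilon)$ is $O(\log p)$, independently of $n$. Theorem 5.1 gives only the lower bound two. Whether the exponent must grow with the number of blocks is left open.
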